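# On the Width Scaling of Network Smoothness Under Mean-Normalized Operator Norms: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step size an optimizer can safely take depends on the curvature of the loss in that optimizer's geometry. Xu, Li and Lu showed that, under the $(p,\mathrm{mean})\to(q,\mathrm{mean})$ operator norm, a feedforward network of width $w$ has smoothness constant $O(w^{\max(0,\,2/q-1/p)})$. Their proof estimates the Hessian block by block. We give a short, self-contained proof for all $1\le p\le q\le\infty$. Along a line in parameter space, a single number controls a layer's output and its first two derivatives, and each layer multiplies this number by a width-independent constant. One induction then gives both the smoothness theorem and its companion Lipschitz theorem, with explicit constants.

## 1 Introduction

Learning rates are often tuned on a narrow network and reused on a wide one. To justify this, one needs to know how the curvature of the loss changes with width, in the norm in which the optimizer takes its steps. Xu, Li and Lu [1] study the operator norms induced by the mean-normalized vector norms
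$$
\|v\|_{(r,\mathrm{mean})}:=n^{-1/r}\|v\|_r,\qquad v\in\mathbb R^n,\quad 1\le r\le\infty .
$$
Their main result [1, Theorem 2] bounds the smoothness constant in the $(p,\mathrm{mean})\to(q,\mathrm{mean})$ geometry by a width-independent multiple of
$$
\kappa:=w^{\max(0,\;2/q-1/p)} .
$$
For Muon ($p=q=2$) this factor is $\sqrt w$, and for row normalization ($q=\infty$) it is $1$.

The proof in [1] passes through the network three times. It bounds the hidden states, then their derivatives in each parameter block, and then their second derivatives in each pair of blocks. The last pass alone involves ten recursion formulas and four cases. By contrast, the usual bound on a network's sensitivity to its input is just a product over layers. This suggests a question:

> **Can the smoothness constant also be bounded by multiplying one factor per layer?**

It can, if the right quantity is propagated. We move all parameters at once along a line and track a number $R$ such that the current layer and its velocity have norm at most $R$, and its acceleration has norm at most $\kappa R^2$. Affine maps and activations each multiply $R$ by a constant (Lemma 1). The same two rules cover the first layer, the last layer and the loss. No parameter blocks are separated, and no Lipschitz theorem is needed beforehand. We use only elementary calculus and the monotonicity of power means and of $\ell_r$ norms.

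One point in the statement needs care. The constant in [1] is described without reference to the input dimension or to the activation's value $\sigma(0)$, but the proof there uses $\sigma(0)=0$ and treats the $\ell_1$ norm of the input as bounded. Without these conventions that description of the constant is false (Section 3.2). We assume neither and display both dependences, so the result of [1] is a special case of Theorem 1.

**Notation.** We abbreviate $\|\cdot\|_{(r,\mathrm{mean})}$ to $\|\cdot\|_{(r)}$ and set $1/\infty=0$. The operator norm between two given vector norms is $\|W\|_{\mathrm{in}\to\mathrm{out}}:=\sup_{\|v\|_{\mathrm{in}}\le1}\|Wv\|_{\mathrm{out}}$. Scalar functions act on vectors entrywise, $\odot$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. Note that $\|\mathbf 1\|_{(r)}=1$ and $\|u\odot v\|_{(r)}\le\|u\|_\infty\|v\|_{(r)}$. Directional derivatives are written $\nabla f(\Theta)[U]$ and $\nabla^2f(\Theta)[U,V]$. Dots denote derivatives in a real variable $t$.

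## 2 One Number per Layer: Smoothness via a Product Bound

We study $f(\Theta):=\mathcal L(y_K)$ as a function of the parameters $\Theta=(W_i,b_i)_{i=1}^K$ of the following network.

**Definition 1 (Network).** Let $n_0=d$, $n_K=1$ and $1\le n_1,\dots,n_{K-1}\le w$. For $W_i\in\mathbb R^{n_i\times n_{i-1}}$, $b_i\in\mathbb R^{n_i}$ and an input $x\in\mathbb R^d$, set
$$
y_0=x,\qquad y_i=\sigma(W_iy_{i-1}+b_i),\qquad i=1,\dots,K .
$$

**Assumption 1 (Activation and loss).** The functions $\sigma,\mathcal L\in C^2(\mathbb R)$ satisfy $|\sigma'|\le L_\sigma$, $|\sigma''|\le M_\sigma$, $|\mathcal L'|\le L_J$ and $|\mathcal L''|\le M_J$ everywhere.

Fix $1\le p\le q\le\infty$ and $C\ge1$. Define
$$
\|\Theta\|_{\mathrm{block}}:=\max\Big\{\|W_1\|_{1\to(q)},\ \max_{2\le i\le K}\|W_i\|_{(p)\to(q)},\ \max_{1\le i\le K}\|b_i\|_\infty\Big\},
$$
let $\|\cdot\|_{\mathrm{block},*}$ be its dual norm, and put $\Omega_C:=\{\Theta:\|\Theta\|_{\mathrm{block}}\le C\}$. This is the block norm of [1], because $n_K=1$ gives $\|W_K\|_{(p)\to(q)}=\|W_K\|_{(p)\to\infty}$.

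### 2.1 Two Propagation Rules under Mean-Normalized Geometry

The width enters the argument only when a vector is squared.

**Fact 1.** *If $v\in\mathbb R^n$ and $n\le w$, then*
$$
\|v\|_{(p)}\le\|v\|_{(q)}\le\|v\|_\infty
\qquad\text{and}\qquad
\|v\odot v\|_{(p)}\le\kappa\,\|v\|_{(q)}^2 .
$$

*Proof of Fact 1.* By the power-mean inequality, $\|v\|_{(r)}$ is nondecreasing in $r$. This gives the first claim. Since $\|v\odot v\|_{(p)}=\|v\|_{(2p)}^2$, it also gives the second when $2p\le q$. When $2p>q$, the unnormalized norms satisfy $\|v\|_{2p}\le\|v\|_q$, so $\|v\|_{(2p)}^2\le n^{2/q-1/p}\|v\|_{(q)}^2\le\kappa\|v\|_{(q)}^2$. ∎

The next definition allows an acceleration to be as large as Fact 1 allows a squared velocity to be.

**Definition 2 (Controlled curve).** Let $R\ge1$. A $C^2$ curve $u(t)$ is *$R$-controlled* in a norm $\|\cdot\|$ if, at $t=0$,
$$
\|u\|\le R,\qquad\|\dot u\|\le R,\qquad\|\ddot u\|\le\kappa R^2 .
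$$

**Lemma 1 (Propagation rules).**

(i) **(Affine map.)** *Let $W(t)$ and $b(t)$ be affine in $t$. Suppose that, at $t=0$,*
$$
\|W\|_{\mathrm{in}\to(q)},\ \|b\|_\infty\le C
\qquad\text{and}\qquad
\|\dot W\|_{\mathrm{in}\to(q)},\ \|\dot b\|_\infty\le1 .
$$
*If $y$ is $R$-controlled in $\|\cdot\|_{\mathrm{in}}$, then $z=Wy+b$ is $3CR$-controlled in $\|\cdot\|_{(q)}$.*

(ii) **(Entrywise map.)** *Let $\phi\in C^2(\mathbb R)$ satisfy $|\phi'|\le L$ and $|\phi''|\le M$, and put $A_\phi:=1+|\phi(0)|+L+M$. If $z$ has at most $w$ entries and is $R$-controlled in $\|\cdot\|_{(q)}$, then $y=\phi(z)$ is $A_\phi R$-controlled in $\|\cdot\|_{(p)}$.*

*Proof of Lemma 1.* All quantities are evaluated at $t=0$. We use Fact 1 and $C,R,\kappa\ge1$. For (i), the product rule gives
$$
\begin{aligned}
\|z\|_{(q)}&=\|Wy+b\|_{(q)}\le CR+C\le3CR,\\
\|\dot z\|_{(q)}&=\|\dot Wy+W\dot y+\dot b\|_{(q)}\le R+CR+1\le3CR,\\
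\|\ddot z\|_{(q)}&=\|2\dot W\dot y+W\ddot y\|_{(q)}\le2R+C\kappa R^2\le\kappa(3CR)^2 .
\end{aligned}
$$
For (ii), the bound $|\phi(s)|\le|\phi(0)|+L|s|$ and the chain rule give
$$
\begin{aligned}
\|y\|_{(p)}&\le|\phi(0)|+LR\le A_\phi R,\\
\|\dot y\|_{(p)}&=\|\phi'(z)\odot\dot z\|_{(p)}\le LR\le A_\phi R,\\
\|\ddot y\|_{(p)}&=\|\phi''(z)\odot\dot z\odot\dot z+\phi'(z)\odot\ddot z\|_{(p)}\le M\kappa R^2+L\kappa R^2\le\kappa(A_\phi R)^2 .\qquad∎
\end{aligned}
$$

### 2.2 Lipschitz and Smoothness Bounds from a Single Induction

**Theorem 1.** *For the network of Definition 1 under Assumption 1, set*
$$
A_\sigma:=1+|\sigma(0)|+L_\sigma+M_\sigma,\qquad
B:=(1+L_J+M_J)\,(3CA_\sigma)^K\max\{1,\|x\|_1\}.
$$
*Then, for all $1\le p\le q\le\infty$ and all $\Theta,\Theta'\in\Omega_C$,*
$$
\begin{aligned}
|f(\Theta)-f(\Theta')|&\le B\,\|\Theta-\Theta'\|_{\mathrm{block}},\\
\|\nabla f(\Theta)-\nabla f(\Theta')\|_{\mathrm{block},*}&\le2B^2\,w^{\max(0,\;2/q-1/p)}\,\|\Theta-\Theta'\|_{\mathrm{block}} .
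\end{aligned}
$$

**Remark 1 (Recovering the theorems of [1]).** The hypothesis $\|x\|_2\le C$ of [1] gives $\max\{1,\|x\|_1\}\le\sqrt d\,C$. Their Theorems 1 and 2 therefore follow with $M_{\mathrm{net}}=B$ and $L_{\mathrm{net}}=2B^2$, and neither constant depends on $p$, $q$ or any hidden width. Under the conventions of their proof, $\sigma(0)=0$ and $\|x\|_1\lesssim C$, both are bounded in terms of $C$, $K$, $L_\sigma$, $M_\sigma$, $L_J$ and $M_J$ alone.

*Proof of Theorem 1.* Fix $\Theta\in\Omega_C$ and $\|\Delta\|_{\mathrm{block}}\le1$, and run the network with parameters $\Theta+t\Delta$. The constant curve $y_0=x$ is $R_0$-controlled in $\|\cdot\|_1$, where $R_0=\max\{1,\|x\|_1\}$. Applying rule (i) and then rule (ii) at each layer shows that $y_i$ is $(3CA_\sigma)^iR_0$-controlled in $\|\cdot\|_{(p)}$ for $i=1,\dots,K$. Since $y_K$ is a scalar, all its mean norms agree, and rule (ii) applies once more with $\phi=\mathcal L-\mathcal L(0)$. Hence
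$$
|\nabla f(\Theta)[\Delta]|\le B
\qquad\text{and}\qquad
|\nabla^2f(\Theta)[\Delta,\Delta]|\le\kappa B^2 .
$$
The Hessian $H=\nabla^2f(\Theta)$ is symmetric because $f$ is $C^2$. If $U$ and $V$ lie in the unit ball of $\|\cdot\|_{\mathrm{block}}$, then so do $(U\pm V)/2$, and
$$
|H[U,V]|=\Big|H\big[\tfrac{U+V}2,\tfrac{U+V}2\big]-H\big[\tfrac{U-V}2,\tfrac{U-V}2\big]\Big|\le2\kappa B^2 .
$$
These bounds hold throughout the convex set $\Omega_C$. The mean value theorem on the segment from $\Theta$ to $\Theta'$, applied to $f$, gives the first claim. Applied to $\nabla f(\cdot)[V]$, it gives the second after taking the supremum over $\|V\|_{\mathrm{block}}\le1$. ∎

> **Message:** The factor $\kappa$ arises from squaring a velocity, and velocities are bounded independently of width. Accelerations carry the factor $\kappa$, but they enter the next layer only linearly. This is why $\kappa$ appears to the first power at every depth.

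## 3 Discussion

### 3.1 Related Work

**Smoothness under Mean-Normalized Norms.** The theorem, the geometry, and the observation that an entrywise product causes the width factor are due to Xu, Li and Lu [1]. Our Fact 1 consists of their Fact 2 and the diagonal case of their Lemma 4, both reproved above. They also write down the full chain rule before splitting it into blocks. To our knowledge, theirs is the only earlier proof. The later work of Wong, Xu, Li and Lu [2], on residual networks at fixed width, also sums over pairs of layers. The table shows what Definition 2 removes.

| | Proof in [1] | This proof |
|---|---|---|
| Passes through the network | three | one |
| Indices on a second derivative | a layer and two parameter blocks | a layer |
| Second-order formulas to estimate | ten | two |
| Cases by layer position | three at first order, four at second | none |
| Lipschitz theorem | prerequisite | by-product |

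**Layerwise Curvature Estimates.** Propagating derivative bounds through a composition is a well-established method. Roulet and Harchaoui [3, Section 4.2] split each layer into a bi-affine and a nonlinear part, as we do. They run coupled Euclidean recursions for a size bound, a Lipschitz constant and a smoothness constant. Large et al. [4, Proposition 8] compose three sharpness constants per module, alongside a mass and a sensitivity. Mu and Klabjan [5] obtain layerwise smoothness estimates in the Frobenius norm. Closest to our calculation, Davis and Drusvyatskiy [6, Section 4.2] bound the Hessian quadratic form in terms of Frobenius and spectral norms, through separate first- and second-order propagation lemmas. Our contribution is the invariant $(R,R,\kappa R^2)$, which replaces separate recursions by multiplication of one number.

**Differentiation along Lines.** Recovering mixed derivatives from derivatives along lines is classical polarization. Griewank, Utke and Walther [7] use this idea systematically in automatic differentiation. Weighting a $k$-th derivative by $R^k$ is likewise familiar from Cauchy's method of majorants.

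### 3.2 Is Anything Lost?

As in [1], the constant is exponential in the depth, and we have not optimized that dependence. The orders of growth in $w$, $d$ and $\sigma(0)$ cannot be improved in general. The following examples show this and play no part in the proof of Theorem 1.

**Proposition 1.** *Let $K=2$, $n_1=w$, $C>1$, $\mathcal L(s)=s$ and $\sigma(s)=a+\sin s$, so that Assumption 1 holds with all four constants equal to $1$. Let $x=d^{-1/2}\mathbf 1$, so that $\|x\|_2=1$. For all $1\le p\le q\le\infty$, the smallest smoothness constant $L^\star$ of $f$ on $\Omega_C$ satisfies:*

(i) *$L^\star\ge\kappa\sin1$ if $a=0$ and $d=1$;*

(ii) *$L^\star\ge d\sin1$ if $a=0$;*

(iii) *$L^\star\ge a^2\sin1$.*

The proof is in Appendix A. Part (i) shows that the width exponent is attained for every pair $(p,q)$. Parts (ii) and (iii) show that, under Assumption 1 and $\|x\|_2\le C$ alone, any valid $L_{\mathrm{net}}$ must depend on $d$ and on $\sigma(0)$.

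## 4 Conclusion

The Lipschitz and smoothness theorems of Xu, Li and Lu follow from one property of curves, which affine maps and activations preserve up to a constant factor. Checking this takes the six inequalities of Lemma 1. Multiplying the factors gives a width-independent Lipschitz constant $B$ and the smoothness constant $2B^2w^{\max(0,\,2/q-1/p)}$.

## Appendix A: Some Explicit Networks

*Proof of Proposition 1.* Let $\Theta(t)$ be a line with $\|\Theta(0)\|_{\mathrm{block}}\le1$ and $\|\dot\Theta\|_{\mathrm{block}}\le1$, and put $g(t)=f(\Theta(t))$. For small $|t|$ the line lies in $\Omega_C$, so $|\dot g(t)-\dot g(0)|\le L^\star|t|$. Thus $L^\star\ge|\ddot g(0)|$.

Let $e_1$ be the first coordinate vector of $\mathbb R^w$. Each line below meets the two norm conditions, because
$$
\|w^{1/q}e_1\|_{1\to(q)}=\|\mathbf 1_w\mathbf 1_d^\top\|_{1\to(q)}=\|w^{-1/p}e_1^\top\|_{(p)\to\infty}=\|w^{-1}\mathbf 1_w^\top\|_{(p)\to\infty}=1 .
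$$

(i) If $q<2p$, take $W_1=t\,w^{1/q}e_1$, $b_1=e_1$, $W_2=w^{-1/p}e_1^\top$ and $b_2=-w^{-1/p}\sin1$. Then
$$
g(t)=\sin\!\Big(w^{-1/p}\big[\sin(1+t\,w^{1/q})-\sin1\big]\Big),\qquad\ddot g(0)=-w^{2/q-1/p}\sin1 .
$$
If $q\ge2p$, then $\kappa=1$. Take $b_2=1+t$ and all other parameters zero, so that $g(t)=\sin(1+t)$ and $\ddot g(0)=-\sin1$.

(ii) Take $W_1=t\,\mathbf 1_w\mathbf 1_d^\top$, $b_1=\mathbf 1_w$, $W_2=w^{-1}\mathbf 1_w^\top$ and $b_2=-\sin1$. Then
$$
g(t)=\sin\!\big(\sin(1+t\sqrt d)-\sin1\big),\qquad\ddot g(0)=-d\sin1 .
$$

(iii) Take $W_1=0$, $b_1=0$, $W_2=t\,w^{-1}\mathbf 1_w^\top$ and $b_2=1$. Then $g(t)=a+\sin(1+at)$ and $\ddot g(0)=-a^2\sin1$. ∎
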